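\documentclass[conference,10pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{An Elementary Proof of Sparse Recovery\\ from Multi-Sensor Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Chun and Adcock gave conditions under which a compressible signal can be recovered from several sensors using a total number of measurements that does not grow with the number of sensors. Their guarantees rest on an abstract recovery theorem, whose proof combines a dual certificate with separate norm estimates for random submatrices. In this paper, we show that these estimates can be dispensed with. The Fourier modulations of the sign vector form an orthogonal basis on the support, and so one inequality, applied to each modulation, controls the error both on and off the support. This gives a short, self-contained proof in which the only concentration estimate is a scalar Chernoff bound. We obtain the abstract theorem and the guarantees for distinct and identical sampling at full strength: for arbitrary complex signals, with noise, and with the original logarithmic factor.
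\end{abstract}

\section{Introduction}
In compressed sensing (CS), an approximately sparse vector $x \in \bbC^N$ is observed through
\[
y = Ax + e, \qquad \|e\|_2 \leq \eta,
\]
where $A \in \bbC^{m \times N}$, and is estimated by a solution of the basis pursuit problem
\begin{equation}\label{BP}
\min_{z \in \bbC^N} \|z\|_1 \ \text{ subject to } \ \|Az-y\|_2 \leq \eta .
\end{equation}
A nonuniform recovery guarantee says how large $m$ must be for a random $A$ to succeed on a given $x$.

\subsection{System models}
We are concerned with \textit{parallel acquisition}, where the rows of $A$ are supplied by $C$ sensors. Sensor $c$ contributes a block $\tilde{A}_c H_c$, in which $\tilde{A}_c$ is random and $H_c \in \bbC^{N \times N}$ is a deterministic \textit{sensor profile}. There are two scenarios:
\begin{itemize}
\item \textit{Distinct sampling.} Each sensor draws its own random rows.
\item \textit{Identical sampling.} One random matrix is shared by all the sensors.
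\end{itemize}
Applications, among them parallel magnetic resonance imaging and multi-view imaging, are described in \cite{CA16,CA17}.

\subsection{Previous work}
For diagonal profiles, Chun and Adcock \cite{CA16} prove a recovery guarantee in each scenario. Both are deduced from an abstract theorem, which is stated in \cite{CA16} and proved in \cite[\S 6]{CA17}. That theorem extends the single-sensor theory of Cand\`es and Plan \cite{CP}. Closely related block sampling models appear in \cite{BBW1,BBW2}. In particular, \cite{BBW2} uses the same notion of coherence, for exactly sparse signals without noise and with a larger logarithmic factor. The later guarantees of \cite{ABB} assume that the signal has random signs.

The proof in \cite{CA17} follows the standard route. An inexact duality lemma (\cite[Lem.\ 6.1]{CA17}, \cite[Thm.\ 4.33]{FR}) reduces recovery on a support set $\Delta$ to five conditions. Three of them concern a dual certificate, which is built by the golfing scheme of Gross \cite{Gross}. The other two are bounds on
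\begin{equation}\label{old}
\| P_\Delta A^* A P_\Delta - P_\Delta \|_2 \qquad \text{and} \qquad \max_{i \notin \Delta} \| P_\Delta A^* A e_i \|_2 .
\end{equation}
These need arguments of their own, customarily based on the matrix and vector Bernstein inequalities respectively; see \cite[Lems.\ 2.1 and 2.5]{CP}.

\subsection{Contributions}
We prove the abstract theorem (Theorem \ref{t:main}) without the duality lemma and without estimating either quantity in \eqref{old}. Their place is taken by Parseval's identity for the modulations of the sign vector (Lemma \ref{l:basis}). To our knowledge this step is new. What remains is a scalar tail bound, which we prove directly, and a telescoping sum. We then derive both results of \cite{CA16} (Corollaries \ref{c:distinct} and \ref{c:identical}) from one coherence estimate. No result from the CS or random matrix literature is invoked.

The telescoping sum is the golfing scheme \cite{Gross}, run in the $\ell^\infty$-norm as in \cite{AHPR,BBW2}. The device of giving the early steps more samples, and the later steps a looser tolerance off the support, comes from \cite{CP}; here it is reduced to a single formula for the batch sizes. Several certificates have also been used together in super-resolution, to bound the errors in individual amplitudes; see, for instance, \cite{PKP}.

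\subsection{Notation}
The $\ell^p$-norm and the matrix norm it induces are both written $\|\cdot\|_p$. Thus, for a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The coordinate vectors are $e_1,\ldots,e_N$, the imaginary unit is $\I$, and logarithms are natural. For $\Delta \subseteq \{1,\ldots,N\}$, let $P_\Delta$ be the projection onto the coordinates in $\Delta$, let $P^\perp_\Delta = I - P_\Delta$, and put
\[
\|v\|_\Delta = \|P_\Delta v\|_2 + \|P^\perp_\Delta v\|_1 .
\]
Note that $\|v\|_2 \leq \|v\|_\Delta$.

\section{Abstract framework}
The definitions in this section are those of \cite{CA16}.

\subsection{Setup}\label{s:setup}
Let $F$ be a distribution on $\bbC^{N \times M}$ that is \textit{isotropic}, meaning that $\bbE(BB^*) = I$ for $B \sim F$. From independent draws $B_1,\ldots,B_p \sim F$ we form
\begin{equation}\label{A}
A = \frac{1}{\sqrt{p}} \begin{bmatrix} B_1^* \\ \vdots \\ B_p^* \end{bmatrix} \in \bbC^{m \times N}, \qquad m = pM .
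\end{equation}
The two scenarios correspond to the following isotropic distributions.

\subsubsection{Distinct sampling, $M=1$}\label{s:dist}
Let $G_1,\ldots,G_C$ be isotropic distributions on $\bbC^N$, and assume that $C^{-1}\sum_c H_c^* H_c = I$. To draw $B$, choose $c$ uniformly from $\{1,\ldots,C\}$, draw $a \sim G_c$, and set $B = H_c^* a$.

\subsubsection{Identical sampling, $M=C$}\label{s:ident}
Let $G$ be an isotropic distribution on $\bbC^N$, and assume that $\sum_c H_c^* H_c = I$. Draw $a \sim G$ and set $B = [H_1^* a \,|\, \cdots \,|\, H_C^* a]$.

\subsection{Signal model}
The multi-sensor results use a special case of sparsity in levels \cite{AHPR}, in which no level holds too large a share of the support.

\begin{definition}[Sparse and distributed vectors]
Let $\cI = \{I_1,\ldots,I_D\}$ be a partition of $\{1,\ldots,N\}$ and let $1 \leq \lambda \leq D$. The set $\Sigma_{s,\lambda,\cI}$ consists of the vectors whose support $\Delta$ satisfies
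\begin{equation}\label{levels}
|\Delta| \leq s, \qquad |\Delta \cap I_d| \leq \lambda s / D, \quad d = 1,\ldots,D .
\end{equation}
We write $\sigma_{s,\lambda,\cI}(x)_1 = \min\{ \|x-z\|_1 : z \in \Sigma_{s,\lambda,\cI} \}$.
\end{definition}

Equivalently, $\sigma_{s,\lambda,\cI}(x)_1$ is the minimum of $\|P^\perp_\Delta x\|_1$ over the sets $\Delta$ satisfying \eqref{levels}.

\subsection{Abstract recovery guarantee}

\begin{definition}[Coherence relative to $\Delta$]
The coherence $\Gamma(F,\Delta)$ is the least $\Gamma$ for which $B \sim F$ satisfies
\begin{equation}\label{coh}
\|BB^* P_\Delta\|_\infty \leq \Gamma \ \text{ almost surely}, \qquad
\bbE |e_i^* BB^* P_\Delta z|^2 \leq \Gamma \ \text{ for all $i$ and all $\|z\|_\infty \leq 1$}.
\end{equation}
\end{definition}

\begin{theorem}[Abstract recovery theorem]\label{t:main}
Let $F$ be isotropic, $x \in \bbC^N$, $0<\epsilon<1$, $\eta \geq 0$ and $2 \leq s \leq N$, and let $\Delta \subseteq \{1,\ldots,N\}$ have at most $s$ elements. Draw $A$ as in \eqref{A} with
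\begin{equation}\label{meas}
m \geq c_0 \cdot M \cdot \Gamma(F,\Delta) \cdot L, \qquad L = \log(N/\epsilon) + \log(s)\log(s/\epsilon),
\end{equation}
where $c_0 = 2^{15}$. Then the following holds with probability at least $1-\epsilon$. Whenever $y = Ax+e$ and $\|e\|_2 \leq \eta$, every minimizer $\hat{x}$ of \eqref{BP} satisfies
\[
\|x - \hat{x}\|_2 \leq 6 \|x - P_\Delta x\|_1 + 48 \sqrt{s}\, \eta .
\]
\end{theorem}

The statement in \cite{CA16} has unspecified constants, and also assumes that $|\Delta| = s$ and $m \leq N$. We have not tried to make $c_0$ small.

\section{Proof of the abstract recovery guarantee}
Since $x$ is feasible for \eqref{BP}, we have $\|\hat{x}\|_1 \leq \|x\|_1$. If $\Delta$ is empty, this already gives $\|x-\hat{x}\|_2 \leq 2\|x\|_1$. We therefore assume that $n = |\Delta| \geq 1$. Then $\Gamma = \Gamma(F,\Delta) \geq 1$, because the diagonal entries of $BB^*$ have mean one.

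\subsection{Modulations of the sign vector}
List $\Delta = \{j_1,\ldots,j_n\}$ and write $x_{j_r} = \omega_r |x_{j_r}|$ with $|\omega_r| = 1$, taking $\omega_r = 1$ if $x_{j_r} = 0$. Define the deterministic vectors
\[
f_l = \sum_{r=1}^n \omega_r \exp(2\pi \I\, l r/n)\, e_{j_r}, \qquad l = 0,\ldots,n-1 .
\]
Each is supported in $\Delta$ and has $\|f_l\|_\infty = 1$.

\begin{lemma}\label{l:basis}
If $\|x+v\|_1 \leq \|x\|_1$, then $\|v\|_\Delta \leq 2 \max_l |f_l^* v| + 2\|P^\perp_\Delta x\|_1$.
\end{lemma}

\begin{proof}
The vectors $f_l/\sqrt{n}$ are an orthonormal basis of the range of $P_\Delta$. Hence
\[
\|P_\Delta v\|_2^2 = \frac{1}{n} \sum_{l=0}^{n-1} |f_l^* v|^2 \leq \max_l |f_l^* v|^2 .
\]
Also, since $f_0^* x = \|P_\Delta x\|_1$,
\[
\|x\|_1 \geq |f_0^*(x+v)| + \|P^\perp_\Delta (x+v)\|_1 \geq \|P_\Delta x\|_1 - |f_0^* v| + \|P^\perp_\Delta v\|_1 - \|P^\perp_\Delta x\|_1 .
\]
Thus $\|P^\perp_\Delta v\|_1 \leq |f_0^* v| + 2\|P^\perp_\Delta x\|_1$. Adding the bounds on $\|P_\Delta v\|_2$ and $\|P^\perp_\Delta v\|_1$ gives the claim.
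\end{proof}

It remains to bound $|z^* v|$ for one fixed vector $z$ at a time.

\subsection{A scalar tail bound}
The next lemma is a form of Bernstein's inequality, with its usual proof.

\begin{lemma}\label{l:tail}
Let $S$ be the average of $q$ independent copies of $BB^*$, where $B \sim F$. For a fixed vector $z$ supported in $\Delta$, any index $i$ and any $t \geq 1/8$,
\[
\bbP\big( |e_i^*(S-I)z| > t \|z\|_\infty \big) \leq 4 \exp\Big( -\frac{qt}{72\Gamma} \Big).
\]
\end{lemma}

\begin{proof}
We may assume that $\|z\|_\infty = 1$. For $\zeta \in \{\pm 1, \pm \I\}$ let $\xi = \re(\zeta e_i^* BB^* z)$. Isotropy gives $\bbE \xi = \re(\zeta e_i^* z)$, and \eqref{coh} gives $|\xi| \leq \Gamma$ and $\bbE \xi^2 \leq \Gamma$. Put $\theta = 1/(24\Gamma)$. Since $\exp(u) \leq 1+u+u^2$ for $|u| \leq 1$, we have $\bbE \exp(\theta \xi) \leq \exp(\theta\, \bbE \xi + \theta/24)$. By independence and Markov's inequality,
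\[
\bbP\big( \re(\zeta e_i^*(S-I)z) > 2t/3 \big) \leq \exp\big( -q\theta (2t/3 - 1/24) \big) \leq \exp(-q\theta t/3).
\]
Finally, a complex number $w$ with $|w|>t$ has $\re(\zeta w) > 2t/3$ for one of the four values of $\zeta$.
\end{proof}

\subsection{The estimate for one vector}

\begin{lemma}\label{l:one}
Assume \eqref{meas}, and fix $z$ supported in $\Delta$ with $\|z\|_\infty \leq 1$. With probability at least $1-\epsilon/s$,
\begin{equation}\label{key}
|z^* v| \leq \tfrac13 \|v\|_\Delta + 4\sqrt{s}\, \|Av\|_2 \qquad \text{for all } v \in \bbC^N .
\end{equation}
\end{lemma}

\begin{proof}
Let $K = \lceil \log s \rceil$, so that $K \leq 2\log s \leq s$. Condition \eqref{meas} says that $p \geq c_0 \Gamma L$, and in particular $p \geq 2K$. We can therefore fix $K$ disjoint batches of the $B_j$, of sizes
\[
p_k = \Big\lfloor \frac{p}{2}\Big( \frac{1}{K} + \frac{1}{2^k} \Big) \Big\rfloor \geq \frac{p}{4}\Big( \frac{1}{K} + \frac{1}{2^k} \Big), \qquad k = 1,\ldots,K .
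\]
Let $S_k$ be the average of $B_j B_j^*$ over batch $k$, and define vectors
\[
z_0 = z, \qquad z_k = P_\Delta (I-S_k) z_{k-1}, \qquad w_k = P^\perp_\Delta (I-S_k) z_{k-1} .
\]
As $z_{k-1}$ is independent of $S_k$, Lemma \ref{l:tail} applies conditionally on $z_{k-1}$. We use it with $t = 1/8$ for $i \in \Delta$ and with $t = 2^k/8$ for $i \notin \Delta$. In these two cases the exponent $p_k t/(72\Gamma)$ is at least
\[
\frac{p}{2304\, K \Gamma} \geq 6\log(s/\epsilon) \qquad \text{and} \qquad \frac{p}{2304\, \Gamma} \geq 6 \log(N/\epsilon)
\]
respectively. Summed over $i$ and $k$, the failure probabilities are at most
\[
4K \big( s(\epsilon/s)^6 + N(\epsilon/N)^6 \big) \leq 8\epsilon/s^4 \leq \epsilon/s .
\]
If no failure occurs, then induction on $k$ gives
\begin{equation}\label{decay}
\|z_k\|_\infty \leq 8^{-k}, \qquad \|w_k\|_\infty \leq 4^{-k}, \qquad k = 1,\ldots,K .
\end{equation}

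We now deduce \eqref{key} from \eqref{decay}. Summing the identities $z_{k-1} - z_k = w_k + S_k z_{k-1}$ yields
\[
z^* v = z_K^* v + \sum_{k=1}^K w_k^* v + \sum_{k=1}^K z_{k-1}^* S_k v .
\]
Since $\sqrt{s} \leq 2^K$, we have $\|z_K\|_2 \leq 4^{-K} \leq 1/3$. Also $\sum_k \|w_k\|_\infty \leq 1/3$. As $z_K$ is supported in $\Delta$ and the $w_k$ outside it, the first two terms together have modulus at most $\frac13\|v\|_\Delta$. For the last term, observe that
\[
z_{k-1}^* S_k z_{k-1} = z_{k-1}^*(z_{k-1} - z_k) \leq \tfrac98\, s\, 64^{1-k}, \qquad
v^* S_k v \leq \frac{p}{p_k} \|Av\|_2^2 \leq 2^{k+2} \|Av\|_2^2 .
\]
The matrix $S_k$ is positive semidefinite, so the Cauchy--Schwarz inequality gives
\[
\sum_{k=1}^K |z_{k-1}^* S_k v| \leq 3\sqrt{s}\, \|Av\|_2 \sum_{k=1}^K 32^{(1-k)/2} \leq 4\sqrt{s}\, \|Av\|_2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
With probability at least $1-\epsilon$, inequality \eqref{key} holds for each of the $n \leq s$ vectors $z = f_l$. The error $v = \hat{x}-x$ satisfies $\|x+v\|_1 \leq \|x\|_1$ and $\|Av\|_2 \leq 2\eta$. Lemma \ref{l:basis} therefore gives
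\[
\|v\|_\Delta \leq \tfrac23 \|v\|_\Delta + 16\sqrt{s}\,\eta + 2\|P^\perp_\Delta x\|_1 .
\]
Hence $\|v\|_2 \leq \|v\|_\Delta \leq 6\|P^\perp_\Delta x\|_1 + 48\sqrt{s}\,\eta$.
\end{proof}

\section{Results for diagonal sensor profile matrices}
From now on $H_c = \mathrm{diag}(h_c)$, where $h_c = (h_{c,i})_{i=1}^N$. We fix a partition $\cI = \{I_1,\ldots,I_D\}$, a signal $x \in \bbC^N$, and parameters $1 \leq \lambda \leq D$, $2 \leq s \leq N$, $0<\epsilon<1$ and $\eta \geq 0$. The quantities $c_0$ and $L$ are as in Theorem \ref{t:main}. For a distribution $G$ on $\bbC^N$, let $\mu(G)$ be the least almost sure bound on $\|a\|_\infty^2$, where $a \sim G$. We put $\mu = \max_c \mu(G_c)$ for distinct sampling and $\mu = \mu(G)$ for identical sampling.

\subsection{A common coherence estimate}
In both scenarios of \S\ref{s:setup} we have $(BB^*)_{ij} = a_i \overline{a_j} Q_{ij}$, where
\[
Q_{ij} = \overline{h_{c,i}}\, h_{c,j} \quad \text{(distinct, with $c$ random)}, \qquad
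Q_{ij} = \sum_{c=1}^C \overline{h_{c,i}}\, h_{c,j} \quad \text{(identical)} .
\]
In either case $Q$ is positive semidefinite, $\bbE Q_{ii} = 1$ and $\bbE(aa^* \,|\, Q) = I$.

\begin{lemma}\label{l:coh}
If $R$ is a constant with $\|QP_\Delta\|_\infty \leq R$ almost surely, then $\Gamma(F,\Delta) \leq \mu R$.
\end{lemma}

\begin{proof}
The first bound in \eqref{coh} follows from $|a_i \overline{a_j}| \leq \mu$. For the second, fix $i$ and let $u = P_\Delta Q e_i$. Conditioning on $Q$ shows that, for $\|z\|_\infty \leq 1$,
\[
\bbE |e_i^* BB^* P_\Delta z|^2 \leq \mu\, \bbE \Big| \sum_{j \in \Delta} \overline{a_j} Q_{ij} z_j \Big|^2 = \mu\, \bbE \sum_{j \in \Delta} |Q_{ij} z_j|^2 \leq \mu\, \bbE \|u\|_2^2 .
\]
The eigenvalues of $P_\Delta Q P_\Delta$ are at most its largest absolute row sum, and hence at most $R$. By the Cauchy--Schwarz inequality,
\[
\|u\|_2^4 = |u^* Q e_i|^2 \leq (u^* Q u)\, Q_{ii} \leq R \|u\|_2^2\, Q_{ii} .
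\]
Therefore $\bbE \|u\|_2^2 \leq R\, \bbE Q_{ii} = R$.
\end{proof}

Choose a set $\Delta$ satisfying \eqref{levels} for which $\|P^\perp_\Delta x\|_1 = \sigma_{s,\lambda,\cI}(x)_1$. Splitting each row sum into levels gives
\begin{equation}\label{rows}
\|QP_\Delta\|_\infty \leq \frac{\lambda s}{D} \max_{i} \sum_{d=1}^D \max_{j \in I_d} |Q_{ij}| .
\end{equation}

\subsection{Distinct sampling}

\begin{corollary}\label{c:distinct}
Draw $A$ as in \eqref{A} from the distribution of \S\ref{s:dist}, and suppose that
\[
m \geq c_0 \cdot \lambda \cdot s \cdot \mu \cdot \Upsilon_{\mathrm{distinct}} \cdot L, \qquad
\Upsilon_{\mathrm{distinct}} = \frac{1}{D} \max_{c} \sum_{d=1}^D \|h_c\|_\infty \|P_{I_d} h_c\|_\infty .
\]
Then, with probability at least $1-\epsilon$, every minimizer $\hat{x}$ of \eqref{BP} with $y = Ax+e$ and $\|e\|_2 \leq \eta$ satisfies
\begin{equation}\label{err}
\|x-\hat{x}\|_2 \leq 6\, \sigma_{s,\lambda,\cI}(x)_1 + 48\sqrt{s}\,\eta .
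\end{equation}
\end{corollary}

\begin{proof}
Whichever sensor is drawn, the right-hand side of \eqref{rows} is at most $\lambda s \Upsilon_{\mathrm{distinct}}$. Apply Lemma \ref{l:coh}, and then Theorem \ref{t:main} with $M=1$.
\end{proof}

\subsection{Identical sampling}

\begin{corollary}\label{c:identical}
Draw $A$ as in \eqref{A} from the distribution of \S\ref{s:ident}, and suppose that
\[
m \geq c_0 \cdot \lambda \cdot s \cdot \mu \cdot \Upsilon_{\mathrm{identical}} \cdot L, \qquad
\Upsilon_{\mathrm{identical}} = \frac{C}{D} \max_{i} \sum_{d=1}^D \max_{j \in I_d} \Big| \sum_{c=1}^C \overline{h_{c,i}}\, h_{c,j} \Big| .
\]
Then, with probability at least $1-\epsilon$, every minimizer $\hat{x}$ of \eqref{BP} with $y = Ax+e$ and $\|e\|_2 \leq \eta$ satisfies \eqref{err}.
\end{corollary}

\begin{proof}
The right-hand side of \eqref{rows} equals $\lambda s \Upsilon_{\mathrm{identical}}/C$. Apply Lemma \ref{l:coh}, and then Theorem \ref{t:main} with $M=C$.
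\end{proof}

\subsection{Discussion}
The quantities $\Upsilon_{\mathrm{distinct}}$, $\Upsilon_{\mathrm{identical}}$ and $L$ are exactly those of \cite{CA16}. The applications given there to piecewise constant and banded profiles therefore carry over unchanged.

The saving in the proof comes from the choice of the vectors $f_l$. The standard argument certifies the sign vector alone. This controls the error off the support, and the estimates for \eqref{old} are needed to control it on the support. Lemma \ref{l:one}, however, applies to any vector on $\Delta$ with bounded entries, and using it $s$ times only replaces $\epsilon$ by $\epsilon/s$, which changes $L$ by a constant factor. Applying it to the coordinate vectors would bound just $\|P_\Delta v\|_\infty$, while applying it to all sign patterns would require an exponentially large union bound. An orthogonal basis with unimodular entries has at most $s$ elements, can be chosen to contain the sign vector, and bounds $\|P_\Delta v\|_2$ with no loss.

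\end{document}
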